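# Strong convergence and the exact residual rate for split variational inclusions with arbitrarily long steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The solutions of a consistent general split variational inclusion problem are the common fixed points of the operators $T_i=J^{B_i}_{\beta_i}(I-\lambda_iA^*(I-J^{K_i}_{\beta_i})A)$, however large the steps $\lambda_i$ are. For long steps these operators can be expansive, and the usual iterations can diverge. We show that their values still suffice to solve the problem. Given any finite upper bound on the numbers $\lambda_i\|A\|^2$, an anchored mean value iteration converges strongly to the solution nearest the anchor. Its weights come from the conformal map of the disk onto an ellipse.

For one pair of operators and each $\kappa>2$, we also find the best worst-case residual $\|x-Tx\|$ of a deterministic method that evaluates $T$ at $n$ points. Over problems in $\ell^2$ with $\lambda\|A\|^2\le\kappa$ and a solution in the unit ball, it is asymptotic, as $n\to\infty$, to
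$$\frac{2}{n\sqrt{\kappa-1}\;\vartheta_4(q)^2},\qquad q=\frac{\sqrt{\kappa-1}-1}{\sqrt{\kappa-1}+1},$$
where $\vartheta_4$ is Jacobi's theta function. The same formula holds for forward–backward operators with a cocoercive forward term.

**Keywords:** general split variational inclusion problem; forward–backward operator; mean value iteration; conformal mapping; minimax rate

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. For a maximal monotone operator $B$ and $\beta>0$, write $J^B_\beta=(I+\beta B)^{-1}$. Given finitely or countably many maximal monotone operators $B_i$ on $H_1$ and $K_i$ on $H_2$, the *general split variational inclusion problem* of Chang and Wang [1] asks for a point of
$$\Omega=\{x\in H_1:\ 0\in B_ix\ \text{ and }\ 0\in K_i(Ax)\ \text{ for all } i\}.\tag{1.1}$$
The case of one pair goes back to Moudafi [2]. For a pair of normal cones it is the split feasibility problem of Censor and Elfving [3]. We assume throughout that $\Omega\ne\emptyset$.

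The standard methods are built from the operators
$$T_i=J^{B_i}_{\beta_i}(I-F_i),\qquad F_i=\lambda_iA^*(I-J^{K_i}_{\beta_i})A,\qquad \lambda_i,\beta_i>0,\tag{1.2}$$
which extend Byrne's CQ operator [4]. Chang and Wang showed that the viscosity iteration
$$x_{n+1}=\alpha_nx_n+\xi_nf(x_n)+\sum_i\gamma_{n,i}T_ix_n\tag{1.3}$$
converges strongly for a contraction $f$, suitable weights, and steps below $2/\|A\|^2$. Their Lemma 3.1, however, identifies $\Omega$ with the common fixed point set of the $T_i$ for *all* positive steps. This suggests the following question.

*When the steps are long, can a solution still be computed from values of the $T_i$ alone, and exactly how fast?*

Consider one pair, and put $\kappa=\lambda\|A\|^2$. Let $D$ be the distance from the starting point to $\Omega$.

- For $\kappa\le2$, $T$ is nonexpansive. Halpern's iteration [5] gives $\|x_n-Tx_n\|\le 2D/(n+1)$ [6, 7], and Park and Ryu [8] proved this optimal for nonexpansive maps.
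- For $2<\kappa<4$, $T$ is conically averaged with constant $2/(4-\kappa)$; see [9, 10]. A relaxed Halpern iteration then gives the bound $4D/((4-\kappa)(n+1))$, which blows up at $\kappa=4$.
- For $\kappa>4$, $I-T$ need not be monotone, and (1.3) can diverge (Proposition 3.4). Still, $I-T$ is $(\kappa/4-1)$-cohypomonotone and $\kappa$-Lipschitz. The method of Alacaoglu, Kim and Wright [11] needs the product of these constants to be below $1$, and so reaches $\kappa<2+2\sqrt2$.

We know of no earlier determination of the optimal constant for any $\kappa>2$. The purpose of this paper is to find it for every $\kappa>2$, and to solve (1.1) with steps of any bounded size.

Suppose that $\lambda_i\|A\|^2\le\kappa_0$ for all $i$, where $\kappa_0>0$, and choose $\kappa>\max\{2,\kappa_0\}$. Put $\sigma=1-2/\kappa$ and
$$\mathcal E=\{t\in\mathbb C:\ |t|<1-\sigma+\sigma\operatorname{Re}t\}.$$
This is the interior of an ellipse with a focus at $0$ and a vertex at $1$. Let $\zeta(z)=\sum_{j\ge1}a_jz^j$ be the conformal map of the unit disk onto $\mathcal E$ with $\zeta(0)=0$ and $\zeta'(0)>0$. The $a_j$ are positive and have sum $1$.

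Fix an anchor $u\in H_1$ and weights $\gamma_i>0$ with $\sum_i\gamma_i=1$, and put $\varepsilon=(\kappa-\kappa_0)/\kappa^2$. We study the following mean value iteration, in the sense of Mann [12]. For $n\ge0$,
$$\begin{cases}
y_{n,i}=u+\displaystyle\sum_{k=0}^{n-1}\frac{k+1}{n+1}\,a_{n-k}\,(T_ix_{k,i}-u),\\[2mm]
x_n=\sum_i\gamma_iy_{n,i},\\[1mm]
x_{n,i}=(1-\varepsilon)y_{n,i}+\varepsilon x_n .
\end{cases}\tag{1.4}$$
For one pair, $x_n=x_{n,1}=y_{n,1}$. In the limiting case $\zeta(z)=z$, this is Halpern's iteration.

Theorem 3.2 shows that $x_n$ converges strongly to $P_\Omega u$. Unlike the theorem of [1], it uses a constant anchor and parameters independent of $n$. Theorem 3.3 shows that, for one pair with $\lambda\|A\|^2\le\kappa$, the optimal worst-case residual of deterministic methods in $\ell^2$ is asymptotic to $2\mu(\kappa)D/n$, where
$$\mu(\kappa)=\frac{1}{\sqrt{\kappa-1}\;\vartheta_4(q)^2},\qquad \vartheta_4(q)=\sum_{k\in\mathbb Z}(-1)^kq^{k^2},\qquad q=\frac{\sqrt{\kappa-1}-1}{\sqrt{\kappa-1}+1}.\tag{1.5}$$

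The constant $2\mu(\kappa)$ tends to $2$ as $\kappa\downarrow2$. At $\kappa=3$ it is about $3.26$, against $4$ from conical averagedness. At $\kappa=4$ it is about $5.13$, and at $\kappa=10$ about $45.4$. Jacobi's transformation formula gives
$$2\mu(\kappa)\sim\frac{1}{\pi\kappa}\exp\Big(\frac{\pi^2}{4}\sqrt\kappa\Big)\qquad(\kappa\to\infty).$$
Thus no step is too long, but long steps are expensive. The result concerns the information carried by $T$: a user who can evaluate the two resolvents separately may simply shorten the step.

Several ideas are borrowed. Conformal maps supply the weights of semi-iterative methods for *linear* systems [13]. Lemma 2.4 is a weighted multiplier inequality of Zames–Falb type [14]; such inequalities were brought into algorithm analysis in [15]. The positivity of the $a_j$ is due to Kanas and Sugawa [16]. Our lower bound follows Nemirovsky's polynomial and resisting-oracle approach [17]. The main new point is that the boundary modulus $|\zeta|$ is itself an admissible multiplier. This is why nonlinear problems turn out to be asymptotically no harder than affine ones.

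## 2 Preliminaries

We use standard facts from [18]. Resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive maps. If $J$ is firmly nonexpansive, then so is $I-J$, and $I-J$ is demiclosed at $0$. The set $\Omega$ is closed and convex. For a sequence $(v_n)$ we write $\Delta v_n=v_n-v_{n-1}$.

**Lemma 2.1** *Let $\lambda_i\|A\|^2\le\kappa_0$ for all $i$, and let $x^*\in\Omega$. For each $i$, the maps $F=F_i$ and $T=T_i$ satisfy $Fx^*=0$, $Tx^*=x^*$, and:*

*(i) $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2/\kappa_0$, and $T$ is $(1+\kappa_0)$-Lipschitz;*

*(ii) $\langle (x-Fx-Tx)-(y-Fy-Ty),\,Tx-Ty\rangle\ge0$;*

*(iii) $\langle Tx-x,Tx-x^*\rangle\le\frac{\kappa_0}{4}\|x-Tx\|^2$.*

*Moreover, if $x_n\rightharpoonup x$ and $x_n-T_ix_n\to0$ for every $i$, then $x\in\Omega$.*

*Proof* Put $R=(I-J^{K_i}_{\beta_i})A$. Firm nonexpansiveness gives
$$\langle Fx-Fy,x-y\rangle\ge\lambda_i\|Rx-Ry\|^2\ge\|Fx-Fy\|^2/\kappa_0,\tag{2.1}$$
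and (i) follows. Part (ii) is the firm nonexpansiveness of $J^{B_i}_{\beta_i}$. Taking $y=x^*$ in (ii), we get
$$\langle Tx-x,Tx-x^*\rangle\le\langle Fx,x-Tx\rangle-\langle Fx,x-x^*\rangle.\tag{2.2}$$
Together with (i), this yields (iii).

For the last assertion, (2.1) and (2.2) give $Rx_n\to0$. Hence $Fx_n\to0$ and $x_n-J^{B_i}_{\beta_i}x_n\to0$. Now apply demiclosedness to both resolvents. □

Define
$$m_0=1-\sigma,\qquad m_{\pm j}=\tfrac\sigma2a_j\quad(j\ge1),\qquad \bar a_n=\sum_{j>n}a_j,\qquad \tau_n=\sum_{j>n}m_j\quad(n\ge0).$$
By the equation of the ellipse,
$$\sum_{j\in\mathbb Z}m_jz^j=1-\sigma+\sigma\operatorname{Re}\zeta(z)=|\zeta(z)|\qquad(|z|=1).\tag{2.3}$$

**Lemma 2.2** *The sequence $m_0,m_1,m_2,\dots$ is positive, decreasing and convex. It is $O(r^n)$ for some $r\in(0,1)$. Moreover, $\sum_j a_j=1$ and*
$$\zeta'(1)=\sum_{j\ge1}ja_j=\sum_{n\ge0}\bar a_n=\mu(\kappa).$$

*Proof* Define $h>0$ by $\cosh2h=1/\sigma$. Then $\tanh h=(\kappa-1)^{-1/2}$ and $q=e^{-2h}$. Put $c=\cosh^{-2}h$ and $S(\varphi)=c\sin^2\varphi$.

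The function $S$ maps the half-strip $0<\operatorname{Re}\varphi<\pi/2$, $\operatorname{Im}\varphi>0$ conformally onto the upper half-plane, and is real on its boundary. We have
$$|S(a+\mathrm ib)|=\tfrac c2(\cosh2b-\cos2a),\qquad \operatorname{Re}S(a+\mathrm ib)=\tfrac c2(1-\cos2a\cosh2b).$$
Hence the line $b=h$ is mapped onto $\partial\mathcal E$, and the rectangle $(0,\pi/2)\times(0,h)$ onto the upper half of $\mathcal E$.

By symmetry, $\zeta$ is real on $[-1,1]$ and $\zeta(1)=1$. The map $\varphi=S^{-1}\circ\zeta$ takes the upper half-disk onto this rectangle, with the semicircle going to the top side. Reflection in the semicircle extends $\varphi$ to a conformal map of the upper half-plane onto $(0,\pi/2)\times(0,2h)$. We have $\varphi(\infty)=2\mathrm ih$, and the new top side corresponds to $[1/r,\infty]$, where $r=\zeta^{-1}(c)\in(0,1)$.

Consequently $\zeta=S\circ\varphi$ extends to a bounded holomorphic function on $\mathbb C\setminus[1/r,\infty)$. It is continuous up to each side of the slit, has positive imaginary part on the upper side, and tends at infinity to
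$$\zeta(\infty)=-c\sinh^22h=-\frac4{\kappa-2}.$$
Cauchy's formula gives
$$\zeta(z)+\frac4{\kappa-2}=\frac1\pi\int_{1/r}^\infty\frac{\operatorname{Im}\zeta(x+\mathrm i0)}{x-z}\,dx\qquad(|z|<1/r).$$
The integral converges by positivity, as one sees by first taking $z=0$. Since $\frac\sigma2\cdot\frac4{\kappa-2}=1-\sigma$, comparison of coefficients shows that
$$m_n=\frac{\sigma}{2\pi}\int_{1/r}^\infty x^{-n-1}\operatorname{Im}\zeta(x+\mathrm i0)\,dx$$
for all $n\ge0$, *including $n=0$*. This proves the assertions about $(m_n)$.

It remains to compute $\zeta'(1)$. On the strip $|\operatorname{Im}\varphi|\le h$, the function $\psi=\zeta^{-1}\circ S$ has modulus $1$ on the boundary. Its only zeros are double zeros at $\pi\mathbb Z$. Thus $\log|\psi|-2\log|2\sin\varphi|$ is bounded and harmonic. For $b>0$,
$$\log|2\sin(a+\mathrm ib)|=b-\sum_{k\ge1}\frac{e^{-2kb}\cos2ka}{k}.$$
Solving the Dirichlet problem, we obtain for $0<b\le h$
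$$\log|\psi(a+\mathrm ib)|=2(b-h)+2\sum_{k\ge1}\frac{\cos2ka}{k}\Big(q^k\frac{\cosh2kb}{\cosh2kh}-e^{-2kb}\Big).$$
Differentiate in $b$ at $(a,b)=(\pi/2,h)$, using $\psi(\pi/2+\mathrm ib)=\zeta^{-1}(c\cosh^2b)$. This gives
$$\frac{\tanh h}{\zeta'(1)}=1+4\sum_{k\ge1}\frac{(-q)^k}{1+q^{2k}}=\vartheta_4(q)^2.$$
The last equality is Jacobi's two-square identity [19]. □

From now on $\mu=\mu(\kappa)$. Let $Z$, $\bar Z$ and $M$ denote convolution of two-sided sequences with $(a_j)_{j\ge1}$, $(\bar a_j)_{j\ge0}$ and $(m_j)_{j\in\mathbb Z}$, respectively. For example, $(Zv)_n=\sum_{j\ge1}a_jv_{n-j}$. Note that $I-Z=\bar Z\Delta$.

**Lemma 2.3** *Let $(v_n)_{n\in\mathbb Z}$ be a sequence in a real Hilbert space that equals $u$ for all sufficiently negative $n$ and $\theta$ for all sufficiently large $n$. Put $s=Zv-Mv$. Then*
$$\sum_n\langle v_n-(Zv)_n,(Mv)_n\rangle=\frac\kappa4\sum_n\|s_n\|^2+\frac\mu2\big(\|\theta\|^2-\|u\|^2\big).\tag{2.4}$$
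*Moreover, $\sum_n\|s_n\|^2\ge\delta_0\sum_n\|\Delta v_n\|^2$, where $\delta_0>0$ depends only on $\kappa$.*

*Proof* On the unit circle, (2.3) gives
$$\big|\zeta-|\zeta|\big|^2=2|\zeta|(|\zeta|-\operatorname{Re}\zeta)=\frac4\kappa|\zeta|(1-\operatorname{Re}\zeta).$$
By Parseval's formula, (2.4) holds when $v$ has finite support.

In general, put $d=\Delta v$. A convolution whose kernel decays exponentially and has sum zero factors through $\Delta$. Thus
$$\bar Z-\mu I=\Delta L_1,\qquad M-I=L_2\Delta,\qquad Z-M=L_3\Delta,$$
where the $L_j$ are convolutions with exponentially decaying kernels. Summation by parts turns the left side of (2.4) into
$$\sum_n\langle(\bar Zd)_n,(L_2d)_n\rangle-\sum_n\langle(L_1d)_n,d_{n+1}\rangle+\frac\mu2\sum_n\|d_n\|^2+\frac\mu2\big(\|\theta\|^2-\|u\|^2\big).$$
Hence the difference between the two sides of (2.4) is an $\ell^2$-continuous function of $d$ alone. It vanishes on finitely supported sequences with sum zero. These are dense in $\ell^2$, so it vanishes identically.

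Finally, $s=L_3d$, and $L_3$ has the continuous symbol $(\zeta-|\zeta|)/(1-z)$. This symbol has no zero on the circle: $\zeta(z)$ is positive only at $z=1$, and there the symbol equals $-\mu$. Parseval's formula gives the last assertion. □

For a sequence $(p_n)_{n\ge0}$ we write $\hat p_n=(n+1)p_n$ and $\hat p_{-1}=0$.

**Lemma 2.4** *Suppose that $\langle b_n,p_n\rangle\ge0$ and $\langle b_n-b_k,p_n-p_k\rangle\ge0$ for $0\le n,k\le N$. Then*
$$\sum_{j,l=0}^Nm_{j-l}\langle\Delta\hat b_j,\Delta\hat p_l\rangle\ge-\sum_{n=0}^{N-1}m_{n+1}\langle\hat b_n,p_n\rangle,\qquad\sum_{n=0}^N\langle\Delta\hat b_n,\Delta\hat p_n\rangle\ge0.$$

*Proof* Write the first sum as $\sum_{n,k}W_{nk}\langle\hat b_n,\hat p_k\rangle$ with $W$ symmetric. By Lemma 2.2,
$$W_{nk}=2m_{k-n}-m_{k-n-1}-m_{k-n+1}\le0\quad(n<k<N),$$
$$W_{nN}=m_{N-n}-m_{N-n-1}\le0\quad(n<N).$$
Put $\omega'_n=\sum_kW_{nk}(k+1)$. Then $\omega'_n=m_{N-n}-m_{n+1}$ for $n<N$, and $\omega'_N=m_0+\dots+m_N$. The first sum equals
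$$\sum_n\omega'_n\langle\hat b_n,p_n\rangle-\sum_{n<k}W_{nk}(n+1)(k+1)\langle b_n-b_k,p_n-p_k\rangle,$$
which proves the first inequality. The same argument with $(1,0,0,\dots)$ in place of $(m_0,m_1,\dots)$ proves the second. □

## 3 Main results

We first fix notation for (1.4). Translate $H_1$ so that $P_\Omega u=0$, and put $D=\|u\|$. Then $F_i0=T_i0=0$.

Let $\mathbf H$ be the Hilbert space of families $(x_i)$ in $H_1$ with squared norm $\sum_i\gamma_i\|x_i\|^2<\infty$. Identify $H_1$ with the constant families, and let $x^\perp$ denote the component of $x\in\mathbf H$ orthogonal to $H_1$. The coordinatewise maps $\mathbf T=(T_i)$ and $\mathbf F=(F_i)$ act on $\mathbf H$ and satisfy Lemma 2.1(i)–(iii). Set
$$\mathbf x_n=(x_{n,i})_i,\qquad p_n=\mathbf T\mathbf x_n,\qquad w_n=\mathbf F\mathbf x_n,\qquad b_n=\mathbf x_n-w_n-p_n.$$
Extend $\hat p$ by $\hat p_n=(n+1)u$ for $n<0$, and put
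$$v=\Delta\hat p,\qquad\omega=\Delta\hat w,\qquad G_n=(Z\hat p)_n^\perp,\qquad g_n=\Delta G_n=(Zv)_n^\perp.$$
Thus $v_n=u$ for $n<0$, and $G_{-1}=0$. Since $\sum_j ja_j=\mu$, the iteration (1.4) reads
$$\hat{\mathbf x}_n=(Z\hat p)_n+\mu u-\varepsilon G_n\qquad(n\ge-1).\tag{3.1}$$

Below, $\delta$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $\kappa_0$ and $\kappa$.

**Lemma 3.1** *Fix $N\ge0$ and $\theta\in\mathbf H$. Let $\tilde v_n=v_n$ for $n\le N$ and $\tilde v_n=\theta$ for $n>N$. Then*
$$\frac\mu2\|\theta\|^2+\delta\sum_{n\in\mathbb Z}\|\Delta\tilde v_n\|^2+\delta\sum_{n=0}^N\big(\|\omega_n\|^2+\|g_n\|^2\big)\le\frac\mu2D^2+\Gamma_N+\Theta_N(\theta),\tag{3.2}$$
*where*
$$\Gamma_N=\sum_{n=0}^N(n+1)\tau_n\|b_n\|\,\|p_n-u\|,$$
$$\Theta_N(\theta)=\sum_{n>N}\langle\theta-(Z\tilde v)_n,(M\tilde v)_n\rangle-\sum_{n=0}^N\tau_{N-n}\langle\Delta\hat b_n,\theta\rangle.$$

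*Proof* Put $s=Z\tilde v-M\tilde v$. For $n<0$ we have $\tilde v_n-(Z\tilde v)_n=0$. For $0\le n\le N$, (3.1) gives
$$\tilde v_n-(Z\tilde v)_n=-\Delta\hat b_n-\omega_n-\varepsilon g_n.\tag{3.3}$$
We pair each term on the right with $(M\tilde v)_n$. Unmarked sums run over $0\le n\le N$.

For the first term, use
$$(M\tilde v)_n=\sum_{k=0}^Nm_{n-k}v_k+\tau_nu+\tau_{N-n}\theta,\qquad\sum\tau_n\Delta\hat b_n=\sum_{n=0}^{N-1}m_{n+1}\hat b_n+\tau_N\hat b_N.$$
Lemma 2.4 applies to $(b_n,p_n)$ by Lemma 2.1(ii). Since $\langle\hat b_N,p_N\rangle\ge0$ and $m_{n+1}\le\tau_n$, it yields
$$\sum\langle\Delta\hat b_n,(M\tilde v)_n\rangle\ge-\Gamma_N+\sum\tau_{N-n}\langle\Delta\hat b_n,\theta\rangle.$$

For the second term, Lemma 2.4 applies to $(w_n,\mathbf x_n-w_n/\kappa_0)$ by Lemma 2.1(i). Hence $\sum\langle\omega_n,\Delta\hat{\mathbf x}_n\rangle\ge\sum\|\omega_n\|^2/\kappa_0$. As $(M\tilde v)_n=\Delta\hat{\mathbf x}_n+\varepsilon g_n-s_n$, we get
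$$\sum\langle\omega_n,(M\tilde v)_n\rangle\ge\sum\Big(\frac{\|\omega_n\|^2}{\kappa_0}+\varepsilon\langle\omega_n,g_n\rangle-\langle\omega_n,s_n\rangle\Big).$$

For the third term, $\langle g_n,(M\tilde v)_n\rangle=\|g_n\|^2-\langle g_n,s_n\rangle$.

Substituting these relations into (2.4), we obtain
$$\frac\mu2\|\theta\|^2+\frac\kappa4\sum_{n\in\mathbb Z}\|s_n\|^2+\sum\Big(\frac{\|\omega_n\|^2}{\kappa_0}-\langle\omega_n,s_n\rangle+\varepsilon\|g_n\|^2+\varepsilon\langle g_n,\omega_n-s_n\rangle\Big)\le\frac\mu2D^2+\Gamma_N+\Theta_N(\theta).$$

It remains to check that the quadratic form
$$\tfrac\kappa4s^2+\tfrac1{\kappa_0}\omega^2-\omega s+\varepsilon g^2+\varepsilon g(\omega-s)$$
is positive definite. Minimizing over $g$ and multiplying by $4$ leaves
$$(\kappa-\varepsilon)s^2+(4/\kappa_0-\varepsilon)\omega^2-2(2-\varepsilon)\omega s.$$
We have $\varepsilon<\kappa$, and the determinant is positive exactly when
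$$4(\kappa-\kappa_0)>\varepsilon(\kappa\kappa_0-4\kappa_0+4).$$
This holds because the last bracket is at most $\max\{4,(\kappa-2)^2\}<\kappa^2$. The last assertion of Lemma 2.3 now gives (3.2). □

**Theorem 3.2** *Suppose that $\Omega\ne\emptyset$, $\lambda_i\|A\|^2\le\kappa_0$ for all $i$, and $\kappa>\max\{2,\kappa_0\}$. Then the sequence $(x_n)$ defined by (1.4) converges strongly to $P_\Omega u$. With $D=\operatorname{dist}(u,\Omega)$,*
$$\sum_i\gamma_i\|x_n-T_ix_n\|^2\le\frac{CD^2}{n+1}.$$
*For a single pair, $\|x_n-Tx_n\|\le CD/(n+1)$. Here $C$ depends only on $\kappa_0$ and $\kappa$.*

*Proof* (I) *Boundedness.* Take $\theta=0$ in Lemma 3.1. For $n>N$ we then have $(M\tilde v)_n=\frac\sigma2(Z\tilde v)_n$, so $\Theta_N(0)\le0$. Also $\Delta\tilde v_{N+1}=-v_N$. Therefore
$$\|v_N\|^2+\sum_{n=0}^N\big(\|\Delta v_n\|^2+\|\omega_n\|^2+\|g_n\|^2\big)\le C(D^2+\Gamma_N).\tag{3.4}$$

Put $V_N=\max_{n\le N}\|v_n\|$, so that $V_N\ge D$. The vector $p_n$ is the mean of $v_0,\dots,v_n$. The family $(y_{n,i})_i$ is a convex combination of $u,p_0,\dots,p_{n-1}$, and its norm is at least $\|\mathbf x_n\|$. Hence $\|p_n\|,\|\mathbf x_n\|\le V_n$ and $\|b_n\|\le(2+\kappa_0)V_n$. By (3.4),
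$$V_N^2\le C_1D^2+C_1\sum_{n=0}^N(n+1)\tau_nV_n^2.$$
Choose $n_0$ with $C_1\sum_{n>n_0}(n+1)\tau_n\le\frac12$. The Lipschitz continuity of $\mathbf T$ gives $V_{n_0}\le CD$, and the terms with $n>n_0$ can be absorbed on the left. It follows that
$$\sup_n\|v_n\|\le CD,\qquad\sum_{n\ge0}\big(\|\Delta v_n\|^2+\|\omega_n\|^2+\|g_n\|^2\big)\le CD^2.\tag{3.5}$$

(II) *Residuals.* By (3.1),
$$\hat p_n-\hat{\mathbf x}_n=(\bar Zv)_n-\mu u+\varepsilon G_n,\qquad\hat{\mathbf x}_n^\perp=(1-\varepsilon)G_n.\tag{3.6}$$
By (3.5), $(\bar Zv)_n=O(D)$ and $\|G_n\|\le\sum_{k=0}^n\|g_k\|\le CD\sqrt{n+1}$. Since $x_n=\mathbf x_n-\mathbf x_n^\perp$ and $\mathbf T$ is Lipschitz, the first residual bound follows. For a single pair $G_n=0$, which gives the second.

(III) *We claim that*
$$\|\hat p_N\|^2\le2\sum_{n=0}^N\langle u,\hat p_n\rangle+C(N+1)D^2.\tag{3.7}$$
Put $Y=\bar Z\hat p$. By (3.5), $Y_n=\mu\hat p_n+O(D)$ and $\Delta Y_n=(\bar Zv)_n=O(D)$. Lemma 2.1(iii), (3.6) and $\varepsilon\kappa_0\le1$ give
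$$\langle\hat p_n-\hat{\mathbf x}_n,\hat p_n\rangle\le\frac{\kappa_0}4\|\hat p_n-\hat{\mathbf x}_n\|^2\le\frac\varepsilon2\|G_n\|^2+CD^2.$$
On the other hand,
$$\langle G_n,\hat p_n\rangle=\|G_n\|^2+\langle G_n,(\bar Zv)_n\rangle\ge\tfrac12\|G_n\|^2-CD^2.$$
Using (3.6) again, we find $\langle\Delta Y_n,\hat p_n\rangle\le\mu\langle u,\hat p_n\rangle+CD^2$. Hence
$$\|Y_n\|^2-\|Y_{n-1}\|^2\le2\langle\Delta Y_n,Y_n\rangle\le2\mu^2\langle u,\hat p_n\rangle+CD^2.$$
Summation proves (3.7), because $Y_{-1}=O(D)$ and $\|Y_N\|^2\ge\mu^2\|\hat p_N\|^2-C(N+1)D^2$.

(IV) *Strong convergence.* The sequence $(x_n)$ is bounded. By (II) and Lemma 2.1, all its weak cluster points lie in $\Omega$. Since $P_\Omega u=0$, we have $\langle u,x\rangle\le0$ on $\Omega$. As $p_n-x_n\to0$ in $\mathbf H$, it follows that $\limsup_n\langle u,p_n\rangle\le0$. Dividing (3.7) by $(N+1)^2$ gives $p_N\to0$. Thus $x_N\to0=P_\Omega u$. □

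We now turn to the optimal rate. An *$n$-evaluation method* evaluates $T$ at points $x_0,\dots,x_{n-1}$ and outputs a point $x_n$. Each of these points is an arbitrary deterministic function of the values already obtained. The method may depend on $n$ and $\kappa$. Define
$$\rho_n(\kappa)=\inf_{\text{methods}}\ \sup_T\ \|x_n-Tx_n\|.$$
The supremum is over all single-pair operators (1.2) with $H_1=H_2=\ell^2$ and $\lambda\|A\|^2\le\kappa$ for which $\Omega$ meets the closed unit ball.

**Theorem 3.3** *For every $\kappa>2$,*
$$\lim_{n\to\infty}n\,\rho_n(\kappa)=2\mu(\kappa)=\frac{2}{\sqrt{\kappa-1}\;\vartheta_4(q)^2}.$$
*The upper bound holds in all real Hilbert spaces. The lower bound already holds for affine $T$ with $A=I$.*

*Proof* In (I)–(III) we fix $2<\kappa_0<\kappa$ and use (1.4) for a single pair with $\lambda\|A\|^2\le\kappa_0$. We will show that
$$\limsup_n n\rho_n(\kappa_0)\le2\mu(\kappa).\tag{3.8}$$
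Since $\mu$ is continuous, letting $\kappa\downarrow\kappa_0$ then gives the upper bound.

(I) *A sharper residual estimate.* With $r$ as in Lemma 2.2, put
$$\eta_N=\sum_{n=0}^N(N-n+1)r^{N-n}\big(\|\Delta v_n\|+\|\omega_n\|\big),\qquad\Phi=\sum_{n\ge0}(n+1)\tau_n\|p_n-u\|.$$
By (3.5) and Young's convolution inequality, $\sum_N\eta_N^2\le CD^2$.

Apply Lemma 3.1 with $\theta=v_N$. We have $\Gamma_N\le CD\Phi$. From $I-Z=\bar Z\Delta$ and (3.3), with $g=0$,
$$\theta-(Z\tilde v)_n=\sum_{k=0}^N\bar a_{n-k}\Delta v_k\quad(n>N),$$
$$\Delta\hat b_n=-\omega_n-\sum_{k=0}^n\bar a_{n-k}\Delta v_k\quad(0\le n\le N).$$
Since $\bar a_n,\tau_n\le Cr^n$ and $\|\tilde v_n\|\le CD$, these formulas give $|\Theta_N(v_N)|\le CD\eta_N$. Thus (3.2) implies
$$\|v_N\|\le D+C(\Phi+\eta_N).$$
Also $(\bar Zv)_N=\mu v_N+O(\eta_N)$. By (3.6),
$$(N+1)\|x_N-Tx_N\|\le2\mu D+C(\Phi+\eta_N).\tag{3.9}$$

By (3.5) and induction on $n$,
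$$\|p_n-u\|\le\min\{CD,\ (2+\kappa_0)^n\|u-Tu\|\}.$$
Consequently $\Phi\to0$ as $\|u-Tu\|\to0$, uniformly over problems with $D\le2$.

(II) *The distance to the solution hardly increases.* Let
$$S_N=2D\sum_{n=0}^N\|\hat p_n\|+C(N+1)D^2,\qquad S_{-1}=0,$$
with $C$ from (3.7). Then $\|\hat p_N\|^2\le S_N$, and therefore
$$(\sqrt{S_N}-D)^2\le S_{N-1}+(C+1)D^2.$$
Induction gives $\sqrt{S_N}\le(N+1)D+D\sqrt{(C+1)(N+1)}$. Hence
$$\operatorname{dist}(Tx_N,\Omega)\le D\big(1+O((N+1)^{-1/2})\big).\tag{3.10}$$

(III) *One restart.* Given a large budget $n$, put $\ell=\lfloor\sqrt n\rfloor$. Run (1.4) with anchor $0$ for $\ell+1$ evaluations, and let $u'=Tx_\ell$. By (3.10), Theorem 3.2 and the Lipschitz continuity of $T$,
$$\operatorname{dist}(u',\Omega)\le1+O(\ell^{-1/2}),\qquad\|u'-Tu'\|=O(1/\ell).$$

Run (1.4) again with anchor $u'$ for the remaining $n-\ell-1$ evaluations. Output the evaluated point with the smallest residual. In this run $\Phi=o(1)$. Among its last $\ell$ indices there is an $N$ with $\eta_N=O(\ell^{-1/2})$. By (3.9), the output has residual at most $(2\mu+o(1))/n$, uniformly over the problems considered. This proves (3.8).

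(IV) *A polynomial estimate.* For the lower bound, fix $\kappa>2$ and let
$$\Sigma=\{1/t:\ t\in\partial\mathcal E\}=\Big\{\varrho e^{\mathrm i\phi}:\ \varrho=\tfrac\kappa2-\big(\tfrac\kappa2-1\big)\cos\phi\Big\}.$$
Let $\mathcal P_n$ be the set of real polynomials $Q$ of degree at most $n$ with $Q(1)=0$ and $Q'(1)=-1$. Put $d_n=\inf_{Q\in\mathcal P_n}\max_\Sigma|Q|$. We claim that
$$\liminf_n nd_n\ge2\mu.\tag{3.11}$$

Take any $Q_n\in\mathcal P_n$ and put $M_n=\max_\Sigma|Q_n|$. The function $z^nQ_n(1/\zeta(z))$ is holomorphic on the closed unit disk. So
$$|Q_n(1/\zeta(z))|\le M_n|z|^{-n}\qquad(0<|z|\le1).$$
For $z$ in a fixed small neighbourhood of $1$ with $|z|>1$, the point $1/\zeta(z)$ lies inside $\Sigma$, so $|Q_n(1/\zeta(z))|\le M_n$. Therefore the functions
$$f_n(s)=Q_n\big(1/\zeta(e^{-s/n})\big)/M_n$$
are holomorphic on disks exhausting $\mathbb C$, and they satisfy
$$|f_n(s)|\le\max\{1,e^{\operatorname{Re}s}\},\qquad f_n(0)=0,\qquad|f_n'(0)|=\frac{\mu}{nM_n}.$$

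By Montel's theorem, every subsequence has a further subsequence converging locally uniformly to an entire function $f$. The function $e^{-s/2}f(s)$ has exponential type at most $1/2$ and is bounded by $1$ on the imaginary axis. By Bernstein's inequality [20], its derivative is bounded by $1/2$ on that axis. Since $f(0)=0$, we get $|f'(0)|\le1/2$. This proves (3.11).

(V) *A family of hard problems.* Sion's minimax theorem [21], applied to $(Q,\nu)\mapsto\int|Q|^2d\nu$, gives a probability measure $\nu$ on $\Sigma$ such that
$$\int|Q|^2\,d\nu\ge d_{n+1}^2\qquad\text{for all }Q\in\mathcal P_{n+1}.\tag{3.12}$$
Regard $L=L^2(\nu;\mathbb C)$ as a real Hilbert space. For $w=\varrho e^{\mathrm i\phi}\in\Sigma$, define
$$j_1(w)=\Big(1+\mathrm i\,\frac{(\kappa/2-1)\sin\phi}{\varrho}\Big)^{-1},\qquad j_2(w)=\frac{1+e^{\mathrm i\phi}}2.$$
Both functions satisfy $\operatorname{Re}j=|j|^2$. Direct substitution gives $j_1\cdot(1-\kappa(1-j_2))=w$.

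For any linear isometry $U:L\to\ell^2$, the maps
$$x\mapsto U\big(1+j_k(U^*x-1)\big),\qquad k=1,2,$$
are therefore firmly nonexpansive, and they fix the unit vector $U1$. They are resolvents $J_1^B$ and $J_1^K$ of maximal monotone operators. With $A=I$ and $\lambda=\kappa$, the operator (1.2) is
$$T_Ux=U\big(1+w(U^*x-1)\big).$$
It is admissible in the definition of $\rho_n(\kappa)$.

(VI) *Choice of $U$.* Let $L_k\subset L$ consist of the real polynomials in $w$ of degree at most $k$ that vanish at $1$. Then $L_0=\{0\}$, and $y\mapsto1+w(y-1)$ maps $L_k$ into $L_{k+1}$.

Given a method, we construct $U$ in stages. Suppose that $U$ is defined on $L_k$ and that the method has produced $x_k$. Choose $y_k\in L_k$ so that $Uy_k$ is the projection of $x_k$ onto $UL_k$.

- If $k<n$, extend $U$ isometrically to $L_{k+1}$ with $U(L_{k+1}\ominus L_k)$ orthogonal to $x_0,\dots,x_k$. Answer the query with $U(1+w(y_k-1))$.
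- If $k=n$, extend $U$ isometrically to $L$ with $U(L\ominus L_n)$ orthogonal to $x_0,\dots,x_n$.

These extensions exist because $\ell^2$ is infinite-dimensional. The resulting isometry satisfies $U^*x_k=y_k$ for all $k\le n$. Hence every answer was the true value $T_Ux_k$. Finally,
$$U^*(T_Ux_n-x_n)=(1-w)(1-y_n)$$
is represented by a polynomial in $\mathcal P_{n+1}$. By (3.12), $\|x_n-T_Ux_n\|\ge d_{n+1}$. Thus $\rho_n(\kappa)\ge d_{n+1}$, and (3.11) completes the proof. □

The next result shows that, beyond $4$, the iteration (1.3) can fail and the average of the $T_i$ can lose all information about $\Omega$.

**Proposition 3.4** *Let $\kappa_0>4$, $H_1=H_2=\mathbb R^2$, $A=I$, and let all steps equal $\kappa_0$.*

*(i) There is a single-pair problem with $\Omega=\{0\}$ for which (1.3), with $f=0$ and $x_0\neq0$, is unbounded whenever the weights are positive with sum $1$, $\xi_n\to0$ and $\liminf_n\gamma_{n,1}>0$.*

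*(ii) Suppose that there are at least two pairs, and fix the weights $\gamma_i$. For every $x^*\in\mathbb R^2$ there is a problem with $\Omega=\{x^*\}$ and $\sum_i\gamma_iT_i=I$.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$, and let $y$ be real with $0<y^2\le\kappa_0-4$. Let $B$ be multiplication by $\mathrm iy$. Let $I-J^K_1$ be multiplication by $(y^2-2\mathrm iy)/\kappa_0$, which is firmly nonexpansive by the bound on $y$. Then $\Omega=\{0\}$, and $T$ is multiplication by
$$\frac{1-y^2+2\mathrm iy}{1+\mathrm iy}=1+\mathrm iy.$$
The iteration (1.3) becomes $x_{n+1}=(1-\xi_n+\mathrm i\gamma_{n,1}y)x_n$, which proves (i).

For (ii), use two such pairs with $\gamma_1y_1+\gamma_2y_2=0$, take all other operators to be zero, and translate by $x^*$. □

## 4 Applications

### 4.1 Application to forward–backward splitting

Let $B$ be maximal monotone on a real Hilbert space $H$. Let $F:H\to H$ be $1/L$-cocoercive, that is, $\langle Fx-Fy,x-y\rangle\ge\|Fx-Fy\|^2/L$. Suppose that $\Omega_1=(B+F)^{-1}(0)$ is nonempty.

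**Theorem 4.1** *Let $\lambda>0$ be arbitrary, put $T=J^B_\lambda(I-\lambda F)$, and choose $\kappa>\max\{2,\lambda L\}$. Then the iteration*
$$x_n=u+\sum_{k=0}^{n-1}\frac{k+1}{n+1}\,a_{n-k}(Tx_k-u)$$
*converges strongly to $P_{\Omega_1}u$, and $\|x_n-Tx_n\|=O(1/n)$.*

*If $\lambda L>2$, the optimal worst-case residual of $n$-evaluation methods, over such problems in $\ell^2$ with a solution in the closed unit ball, is asymptotic to $2\mu(\lambda L)/n$.*

*Proof* Pick $x^*\in\Omega_1$. Replacing $B$ by $B+Fx^*$ and $F$ by $F-Fx^*$ does not change $T$. After this replacement, $I-F/L$ is firmly nonexpansive, so it equals $J^K_\lambda$ for some maximal monotone $K$.

Thus $T$ has the form (1.2) with $A=I$ and step $\lambda L$. The corresponding set $\Omega$ contains $x^*$, and by Lemma 2.1 it equals $\operatorname{Fix}T=\Omega_1$. Conversely, by Lemma 2.1(i), every single-pair operator (1.2) with $\kappa_0=\lambda L$ is a forward–backward operator of the present kind. Now apply Theorems 3.2 and 3.3. □

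### 4.2 Application to the split feasibility problem

Let $C_i\subset H_1$ and $Q_i\subset H_2$ be finitely or countably many closed convex sets. Suppose that
$$\Omega_2=\{x:\ x\in C_i\text{ and }Ax\in Q_i\text{ for all }i\}$$
is nonempty. The resolvent of a normal cone operator is the metric projection, so Theorem 3.2 gives the following result.

**Theorem 4.2** *Let $(\lambda_i)$ be any bounded family of positive numbers, and put*
$$T_i=P_{C_i}\big(I-\lambda_iA^*(I-P_{Q_i})A\big).$$
*Choose $\kappa_0>0$ with $\kappa_0\ge\sup_i\lambda_i\|A\|^2$, and choose $\kappa>\max\{2,\kappa_0\}$. Then (1.4) converges strongly to $P_{\Omega_2}u$, with the residual bounds of Theorem 3.2.*

The hard problems in Theorem 3.3 use operators that are not subdifferentials. We therefore make no claim that $2\mu(\kappa)$ is optimal for split feasibility or split optimization problems.
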